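# Globally Optimal Deterministic Policy Search without Concavity or Action Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic policy gradient methods move each action uphill on a critic. For general Markov decision processes (MDPs), where the critic is not concave in the action, their guarantees stop at stationary points. We give a deterministic policy gradient method that reaches the global optimum. Its actor starts from a rapidly oscillating policy, multiplies the usual gradient by its own input Jacobian, and smooths the result over nearby states.

Consider any uniformly ergodic average reward MDP with Lipschitz rewards and transition densities, whose state dimension is at least its action dimension $m$. The mean optimality gap over $K$ updates is $\tilde O(mL/\sqrt K)$, where $L$ is the Lipschitz constant of the critic in the action. Unbiased noisy critics suffice, and for such critics the rate is minimax optimal in $m$, $L$ and $K$ up to a logarithm. Methods that update each state separately need $\Omega((4\epsilon)^{-m})$ updates to reach accuracy $\epsilon$. For linear MDPs we obtain an off-policy actor-critic algorithm that finds a globally $\epsilon$-optimal policy from $\tilde O(\epsilon^{-2})$ steps of one trajectory, which may itself come from a deterministic policy.

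## 1 Introduction

Deterministic actors are widely used in continuous control. They need no integration over actions and can be trained from off-policy data (Silver et al., 2014). Saxena et al. (2023) extended this approach to the average reward criterion. They bound the squared norm of the policy gradient by $O(T^{-2/5})$, plus constant terms caused by the critic, the batch size and the behaviour policy. They suggest a natural gradient for deterministic policies as a next step.

A small gradient says little about the reward obtained. For stochastic policies this gap has been closed: the natural gradient finds the global optimum when the policy class is rich enough (Even-Dar et al., 2009; Agarwal et al., 2021). For deterministic policies, richness does not seem to help. The actor sees the critic at one action per state, so it can stop on the wrong peak even with an exact critic and unlimited capacity. This failure is observed in practice (Jain et al., 2024). The global guarantees we know of assume concavity in the action, gradient domination or special dynamics.

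We show that a continuous state space provides a way out. Nearby states have almost the same critic. If they play different actions, then together they see all of its peaks. A small change to the gradient step makes the best peak spread to the other states, although the update never maximizes or compares critic values.

Our contributions are as follows.

- We give a deterministic actor update that reads the critic only through its gradient at the points $(s,\pi(s))$, and prove global convergence at rate $\tilde O(mL/\sqrt K)$. The bound needs no concavity and has no distribution mismatch coefficient (Theorem 4.2).
- We show that, with noisy critics, no algorithm improves this rate by more than a logarithm, even if it can maximize the critic exactly (Theorem 4.3).
- We show that exchange of information between states and steep policies are both necessary (Theorem 3.1).
- We derive two single-trajectory guarantees that need no action noise. One is on-policy and assumes no realizability (Theorem 4.4). The other is off-policy, uses a linear critic, and has the optimal dependence $\epsilon^{-2}$ on the accuracy (Theorem 4.6).

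These results concern a new actor, not DDPG. Like the tabular theory of the natural gradient, they allow a rich policy class and count updates and environment samples. The work inside one update can be exponential in the dimension. Theorem 3.1(c) shows that exponential work in $m$ is unavoidable.

Section 2 describes the setting and Section 3 the algorithm. Section 4 states the convergence results, Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

The state space $S$ is $\mathbb R^n$ or the torus $\mathbb T^n$. Functions on the torus are identified with functions on $\mathbb R^n$ that have the period of the sine in each variable. A closed convex state space is included by letting outside states behave like their projections.

The action space is $A=[-1,1]^m$, and **we assume $n\ge m$**. We write $x$ for the first $m$ coordinates of a state $s$. The reward satisfies $|R(s,a)|\le1$. The next state has a density $P(\cdot|s,a)$, and $Pf(s,a)=\int f(s')P(s'|s,a)\,ds'$. Vector norms are Euclidean unless marked otherwise.

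### 2.1 Average Reward MDPs

**Assumption 2.1.** There is an integer $t_{\rm mix}\ge1$ with the following property. The kernel $P_\pi$ of every stationary policy has an invariant density $d^\pi$, and
$$D_{TV}\big(P_\pi^j(s,\cdot),d^\pi\big)\le2^{-\lfloor j/t_{\rm mix}\rfloor}\qquad\text{for all }s,j.$$

This is uniform ergodicity, which Saxena et al. (2023) also assume. With $R^\pi(s)$ the expected reward of $\pi$ at $s$, it allows us to define
$$\rho(\pi)=\int R^\pi d^\pi\,ds,\qquad V^\pi=\sum_{j\ge0}\big(P_\pi^jR^\pi-\rho(\pi)\big),\qquad Q^\pi=R-\rho(\pi)+PV^\pi .$$
For deterministic $\pi$ we have $V^\pi(s)=Q^\pi(s,\pi(s))$. Let $\rho^*$ be the supremum of $\rho$ over all stationary policies, including randomized ones. We call $\rho^*-\rho(\pi)$ the *gap* of $\pi$.

**Assumption 2.2.** $\|P(\cdot+h|s,a)-P(\cdot|s,a)\|_{L^1}\le\Lambda\|h\|$ for all $s,a,h$.

Additive Gaussian noise and uniformly Lipschitz densities on a box both qualify. The assumption serves only to make one parameter of the algorithm explicit.

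A function $Q$ is *admissible* with constants $(M,L_s,L)$ if
$$|Q|\le M,\qquad |Q(s,a)-Q(s',a')|\le L_s\|s-s'\|+L\|a-a'\|.$$
The MDP is *$L_0$-Lipschitz* if
$$|R(s,a)-R(s',a')|+\|P(\cdot|s,a)-P(\cdot|s',a')\|_{L^1}\le L_0\big(\|s-s'\|+\|a-a'\|\big).$$
In that case every $Q^\pi$ is admissible with $M=6t_{\rm mix}$ and $L_s=L=4t_{\rm mix}L_0$, however irregular $\pi$ is (Lemma A.1).

### 2.2 Deterministic Policy Gradient

For a behaviour policy $\mu$, Saxena et al. (2023) update the policy parameter along
$$\int d^\mu(s)\,\nabla_\theta\pi_\theta(s)\,\nabla_aQ^{\pi_\theta}(s,a)\big|_{a=\pi_\theta(s)}\,ds .$$
Write the policy as $\pi(s)=\sin y(s)$, with the sine applied to each coordinate, and take the function $y:\mathbb R^n\to\mathbb R^m$ as the parameter. With critic $Q_k$ and step size $\gamma$, the update becomes
$$y_{k+1}(s)=y_k(s)+\gamma\,d^\mu(s)\,g_k(s),\qquad g_k(s)=\nabla_yQ_k(s,\sin y)\big|_{y=y_k(s)}. \tag{1}$$
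This is a separate gradient ascent at every state.

## 3 Proposed Average Reward Algorithm

### 3.1 Actor Update Rule

The algorithm has an integer frequency $N\ge1$, a step size $\gamma$ and a smoothing level $\sigma$. Define
$$Gf(s)=\mathbb E\,f(s+\sigma\xi/N),\qquad \xi\sim\mathcal N(0,I_n).$$
This is a deterministic linear operator, and it injects no noise into the environment. Start from $y_1(s)=Nx$ and iterate
$$\pi_k=\sin y_k,\qquad y_{k+1}=G\Big[y_k+\gamma J_k^\top g_k+\frac\gamma N\nabla_xQ_k(s,a)\big|_{a=\pi_k(s)}\Big], \tag{2}$$
where $J_k=N^{-1}\partial y_k/\partial x$. The last term in (2) is $O(1/N)$, and $J_1=I$. The main changes from (1) are therefore the initial policy, the matrix $J_k$ and the smoothing.

Put $\hat V_k(s)=Q_k(s,\pi_k(s))$. By the chain rule, the increment in (2) equals $(\gamma/N)\nabla_x\hat V_k$. The operator $G$ fixes linear functions and commutes with derivatives. For continuously differentiable critics, (2) is thus the same as the following recursion, which also makes sense for nonsmooth and approximate critics.

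> **Algorithm 1.** Set $v_1=0$. For $k=1,\dots,K$:
>
> 1. Let $y_k=Nx+N^{-1}\nabla_xGv_k$ and $\pi_k=\sin y_k$.
> 2. Obtain from the critic a bounded estimate $\hat V_k$ of $s\mapsto Q^{\pi_k}(s,\pi_k(s))$.
> 3. Set $v_{k+1}=Gv_k+\gamma\hat V_k$.
>
> Return one of $\pi_1,\dots,\pi_K$, chosen uniformly.

Every $\pi_k$ is deterministic and infinitely differentiable. Adding a constant to $\hat V_k$ changes no policy, so the average reward need not be estimated.

The following picture motivates the update but is not used in the proofs. In the fast variable $X=Nx$, a fixed critic is locally a function $W(y)=Q(s,\sin y)$ of the pre-activation alone. The function $\Phi=\frac12\|X\|^2+v$ then follows a viscous approximation of the Hamilton–Jacobi equation $\partial_t\Phi=W(\nabla\Phi)$. By the formula of Hopf (1965), $\nabla\Phi$ is a *global* maximizer of $tW(y)-\frac12\|y-X\|^2$, whatever the shape of $W$.

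### 3.2 Compatible Function Approximation

Algorithm 1 has a finite-dimensional form. On $\mathbb T^n$, let $\psi$ be the vector of real Fourier features with frequencies $j\in\{-D,\dots,D\}^n$. If $\hat V_k=\psi^\top w_k$, the algorithm reads
$$\pi_\theta(s)=\sin\!\big(Nx+N^{-1}\nabla_x(\psi^\top\theta)(s)\big),\qquad\theta_{k+1}=\Gamma(\theta_k+\gamma w_k),\qquad \theta_1=0.$$
Here $\Gamma$ is a diagonal weight decay with entries $\exp(-\sigma^2\|j\|^2/(2N^2))$.

As with the natural gradient for softmax policies, the critic's weights are added to the actor's weights. The compatibility condition is that the actor's features are the gradients of the critic's features. Only the *values* of the critic need to be accurate. For a Lipschitz MDP, Lemma A.2 and Jackson's approximation theorem show that a degree $D$ polynomial in $K$ and $1/\delta$ represents each $V^{\pi_k}$ to uniform accuracy $\delta$.

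### 3.3 Alternatives

One might hope to keep the form (1), or to avoid oscillating policies. Neither is possible. Say that a method *inspects* a point $(s,a)$ if it learns the critic in an arbitrarily small neighbourhood of that point, including any derivatives there.

**Theorem 3.1.** Let $1/(16n\epsilon)$ be a positive integer. There is a family of $1$-Lipschitz MDPs, with independent uniform states on $[0,1]^n$, for which the following holds. Let a possibly randomized method be given the critic $R$, which equals $Q^\pi$ up to a constant. Suppose that it outputs one of its first $K$ deterministic policies, with expected gap at most $\epsilon$ on every member of the family.

(a) If $\pi_{k+1}(s)$ depends on the critic only through inspections of $(s,\pi_j(s))$, $j\le k$, at the same state $s$, then $K\ge\frac14(4\epsilon)^{-m}$.

(b) If $\pi_{k+1}$ depends on the critic only through inspections along the graphs of $\pi_1,\dots,\pi_k$, and all policies are $\ell$-Lipschitz with $\ell>0$, then $K\lceil4n^{3/2}\ell\rceil^n\ge\frac14(6\epsilon)^{-m}$.

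(c) If the method inspects at most $q$ points in total, then $q+1\ge\frac14(4\epsilon)^{-m}$.

*Proof.* The proof is in Appendix A.4.

Part (a) covers (1) with any initialization, step sizes, momentum or Langevin noise. Part (b) shows that for $m>2$, a method using $\tilde O(\epsilon^{-2})$ updates needs policies whose slope diverges as $\epsilon\to0$. It also shows that $K,\ell\le\epsilon^{-C}$ for all small $\epsilon$ forces $n+1\ge m/C$. Some condition like $n\ge m$ is therefore needed.

## 4 Convergence Analysis

We first analyse the actor with a general critic, and then supply two critics.

**Assumption 4.1.** Up to an additive constant, $\hat V_k(s)=Q_k(s,\pi_k(s))+e_k(s)$. The possibly random function $Q_k$ is admissible with constants $(M,L_s,L)$, and $\|e_k\|_\infty\le\delta\le M$. Let $\mathcal F_k$ be the history before $Q_k$ is produced. For some $\mathcal F_k$-measurable number $c_k$,
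$$\big\|\mathbb E[Q_k\mid\mathcal F_k]-Q^{\pi_k}-c_k\big\|_\infty\le\beta .$$

The noise in $Q_k$ may be of order one. The term $e_k$ allows for regression or discretization error and need not be continuous.

### 4.1 Finite Time Analysis

**Theorem 4.2.** Let Assumptions 2.1, 2.2 and 4.1 hold. Put $\kappa=2\sqrt{\log\big(K^{3/2}(15+4M/L)\big)}$ and choose
$$\sigma=\frac1{\sqrt K},\qquad\gamma=\frac1{\kappa L\sqrt K},\qquad N\ge\frac{2K\sqrt n\,(L_s+M\Lambda)}{L}. \tag{3}$$
Then Algorithm 1 satisfies
$$\frac1K\sum_{k=1}^K\mathbb E\big[\rho^*-\rho(\pi_k)\big]\le\frac{8\kappa\,mL}{\sqrt K}+2\beta+2\delta. \tag{4}$$
If $Q_k=Q^{\pi_k}$, the bound holds on every sample path with $\beta=0$. Without Assumption 2.2, it holds for all sufficiently large $N$ with $\rho^*$ replaced by the average reward of any fixed stationary policy.

*Proof.* The proof is in Appendix A.2.

The bound does not involve the state dimension, the curvature of the critic or the number of its peaks. With an exact critic on an $L_0$-Lipschitz MDP, $\tilde O(m^2t_{\rm mix}^2L_0^2\epsilon^{-2})$ updates produce a globally $\epsilon$-optimal policy.

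With noisy critics, restricting to a gradient update costs at most a logarithmic factor.

**Theorem 4.3.** Let $m\ge16$ and $K\ge m+m^2L^2$. Consider any algorithm that receives $K$ critics as entire functions and has unlimited computation. There is an MDP satisfying Assumptions 2.1 and 2.2, with critics satisfying Assumption 4.1 for $\beta=\delta=0$ and $M=L\sqrt m/2$, on which its expected gap is at least $mL/(32\sqrt K)$.

*Proof.* The proof is in Appendix A.4.

### 4.2 On-Policy Analysis

A trajectory of a deterministic policy determines $V^\pi$, but in general it does not determine $\nabla_aQ^\pi$. This is one reason why deterministic actor-critic algorithms add noise to their actions. Algorithm 1 needs only $V^\pi$.

**Theorem 4.4.** Consider a Lipschitz MDP on $\mathbb T^n$ that satisfies Assumptions 2.1 and 2.2, with transition density bounded below by a positive constant. Algorithm 1 with a histogram critic returns a policy with expected gap at most $\epsilon$. It uses one trajectory, of expected length $\epsilon^{-O(n)}$ as $\epsilon\to0$, on which every action is exactly the action of the current deterministic policy.

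*Proof.* The proof is in Appendix A.3.

### 4.3 Off-Policy Analysis

**Assumption 4.5.** The features $\phi(s,a)$ satisfy $\|\phi\|\le1$ and are $L_\phi$-Lipschitz in each argument, where $L_\phi\ge1$. Their span contains $R$, and contains $Pf$ for every bounded measurable $f$. The stationary behaviour policy $\mu$ has steady state covariance $\Sigma=\mathbb E[\phi\phi^\top]\succeq\lambda I$, where $\lambda>0$.

This is the linear MDP condition (Jin et al., 2020) together with coverage of the features. The features may depend on the action in any Lipschitz way. The behaviour policy may be deterministic and far from every $\pi_k$.

The critic is fitted evaluation with a target parameter. Set $w_0=0$. For $j=0,\dots,H-1$, take $B$ fresh, well separated transitions from the behaviour trajectory and compute
$$w_{j+1}\in\arg\min_w\sum_{i=1}^B\Big(\phi(s_i,a_i)^\top w-R(s_i,a_i)-\phi(s_i',\pi_k(s_i'))^\top w_j\Big)^2. \tag{5}$$
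Then set $Q_k=\phi^\top w_H$ and $\hat V_k(s)=Q_k(s,\pi_k(s))$.

**Theorem 4.6.** Let Assumptions 2.1, 2.2 and 4.5 hold, and let $0<\epsilon<1$. Algorithm 1 with the critic (5) returns a deterministic policy with expected gap at most $\epsilon$ from one behaviour trajectory of length
$$\tilde O\big(m^2L_\phi^2\,t_{\rm mix}^6\,\lambda^{-3}\,\epsilon^{-2}\big).$$
Under these assumptions, every algorithm needs $\Omega(\epsilon^{-2})$ steps in the worst case.

*Proof.* The upper bound is proved in Appendix A.3 and the lower bound in Appendix A.4.

Saxena et al. (2023) reach approximate stationarity with $O(\epsilon^{-2.5})$ samples. Their bound has a residual that grows with the distance between the behaviour and target policies. Theorem 4.6 gives global optimality with no such residual. In exchange it assumes a linear MDP and a rich actor.

## 5 Related Work

**Deterministic policies.** Silver et al. (2014) introduced the deterministic policy gradient. Kumar et al. (2020), Xiong et al. (2022) and Saxena et al. (2023) prove rates of convergence to stationarity. Global results are known for linear quadratic control (Fazel et al., 2018), for continuous-time problems with a strongly concave Hamiltonian (Zhou and Lu, 2023), and under assumed gradient domination (Montenegro et al., 2024).

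The closest results for general MDPs are those of Ju and Lan (2022) and Gao et al. (2026). In our sign convention, they obtain global optimality when the advantage is concave in the action, and a local guarantee otherwise. Jain et al. (2024) address nonconcave critics by training several actors and selecting the best proposed action. To our knowledge, Theorem 4.2 is the first global rate for a deterministic gradient actor with general nonconcave critics.

**Stochastic policies.** The reduction from average reward control to regret at each state is due to Even-Dar et al. (2009), and we use it unchanged. With exponential weights over a continuum (Krichene et al., 2015), it gives a $\tilde O(K^{-1/2})$ rate. Each action must then be sampled from a density that need not be log-concave. Wasserstein and Langevin actors use action gradients and have global guarantees with entropy regularization (Zhu et al., 2026; Šiška and Zhang, 2026; Huang et al., 2026). Langevin chains run separately at each state fall under Theorem 3.1(a).

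**Sources of the method.** Replacing randomization by fine structure in an atomless state is classical (Dvoretzky et al., 1951). Feinberg and Piunovskiy (2019) prove existence results of this kind for MDPs. The maximizer described in Section 3.1 is a form of follow-the-perturbed-leader, with the state as the perturbation. Agarwal et al. (2019) and Suggala and Netrapalli (2020) analyse that method for nonconvex losses, given a global optimization oracle. Algorithm 1 uses no such oracle.

Our comparison argument adapts the idea of a monotone scheme for Hamilton–Jacobi equations (Crandall and Lions, 1984). Park and Osher (2025) also avoid the optimization in Hopf-type formulas by substituting the gradient of the solution, for the purpose of solving the equation numerically.

## 6 Conclusion and Future Work

Nonconcavity of the critic does not confine deterministic policy gradients to local optima. A deterministic actor that passes gradient information between nearby states reaches the optimal average reward, at a rate that exact maximization of a noisy critic cannot substantially improve. It needs no action noise and can be trained off-policy.

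We have not studied the method empirically. Our analysis measures approximation error in the supremum norm and controls the average over iterates. Guarantees under mean square error, or for the last iterate, would bring it closer to neural network practice.

## Appendix A: Lemmas and Proofs

### A.1 Auxiliary Lemma

**Lemma A.1.** Let Assumption 2.1 hold and let $\pi,\pi^*$ be stationary policies.

(i) For every $H\ge0$,
$$\Big\|V^\pi+H\rho(\pi)-\sum_{j<H}P_\pi^jR^\pi\Big\|_\infty\le4t_{\rm mix}2^{-\lfloor H/t_{\rm mix}\rfloor}.$$

(ii) $\rho(\pi^*)-\rho(\pi)=\mathbb E_{s\sim d^{\pi^*},\,a\sim\pi^*(s)}\big[Q^\pi(s,a)-V^\pi(s)\big]$.

(iii) In an $L_0$-Lipschitz MDP, $Q^\pi$ is admissible with $M=6t_{\rm mix}$ and $L_s=L=4t_{\rm mix}L_0$.

*Proof.* For (i), sum the bound $|P_\pi^jR^\pi-\rho(\pi)|\le2\cdot2^{-\lfloor j/t_{\rm mix}\rfloor}$ over $j\ge H$. For (ii), substitute $Q^\pi=R-\rho(\pi)+PV^\pi$. The two terms containing $V^\pi$ cancel by stationarity. For (iii), use the same formula together with $\|V^\pi\|_\infty\le4t_{\rm mix}$, which is (i) for $H=0$. ∎

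### A.2 Finite Time Analysis of the Actor

The next three lemmas are deterministic. They hold for any admissible $Q_1,\dots,Q_K$ and any errors with $\|e_k\|_\infty\le\delta\le M$. We discard the additive constants in $\hat V_k$, since they affect no policy. Expectations in these lemmas are over $\xi\sim\mathcal N(0,I_n)$ only.

Write $\xi_x$ for the first $m$ coordinates of $\xi$, and put $s_\xi=s+\sigma\xi/N$. Differentiating the Gaussian kernel gives
$$y_k(s)-Nx=\sigma^{-1}\,\mathbb E\big[v_k(s_\xi)\,\xi_x\big]. \tag{6}$$
The parameters (3) satisfy
$$\kappa\ge1,\qquad \frac{\gamma L}{\sigma}=\frac1\kappa,\qquad K\gamma\sigma\le\frac1L,\qquad K\gamma\le\frac{\sqrt K}{L}. \tag{7}$$

**Lemma A.2.** For $k\le K$, we have $\|v_k\|_\infty\le2MK\gamma$, and $\pi_k$ is Lipschitz with constant $N(1+4MK^{3/2}/L)$.

*Proof.* The operator $G$ does not increase the supremum norm, and $|\hat V_k|\le2M$. This gives the first claim. For a unit vector $u$,
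$$u^\top\nabla^2Gv_k(s)\,u=(N/\sigma)^2\,\mathbb E\big[v_k(s_\xi)\big((u^\top\xi)^2-1\big)\big].$$
Hence $\|\nabla^2Gv_k\|\le2N^2K\|v_k\|_\infty\le4N^2MK^{3/2}/L$. The second claim follows from the definition of $y_k$, because the sine is $1$-Lipschitz. ∎

The next lemma is the main step. The potential $v_k$ accumulates only the values of actions that the policy plays. Nevertheless it nearly dominates the accumulated value of *every* action.

**Lemma A.3.** Let $\eta=\gamma\delta+2m/K$. For all $0\le k\le K$, $s\in\mathbb R^n$ and $y\in\mathbb R^m$,
$$v_{k+1}(s)\ge\gamma\sum_{j=1}^kQ_j(s,\sin y)-\frac12\|y-Nx\|^2-k\eta. \tag{8}$$

*Proof.* The case $k=0$ holds because $v_1=0$. Assume the claim for $k-1$, and fix $s$ and $y$.

Shift each coordinate of $y$ by a multiple of the period of the sine, so that it is as close as possible to the corresponding coordinate of $Nx$. This can only increase the right side of (8). Half a period is less than $\sqrt{10}$, so we may assume that $p=y-Nx$ satisfies $\|p\|^2\le10m$.

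Put
$$C=\gamma\sum_{j<k}Q_j(s,\sin y),\qquad b=\frac{K\gamma L_s\sigma}{N}.$$
By (3) and (7), $b\sqrt n\le1/(2K)$. Define the slack
$$f(\xi)=v_k(s_\xi)-C+\frac12\|p-\sigma\xi_x\|^2+b\|\xi\|+(k-1)\eta .$$
Apply the induction hypothesis at $(s_\xi,y)$. Replacing $s_\xi$ by $s$ in the sum $\gamma\sum_{j<k}Q_j(s_\xi,\sin y)$ changes it by at most $b\|\xi\|$. Therefore $f\ge0$.

*Step 1: two moments of the slack.* Since $\sigma^2=1/K$ and $b\,\mathbb E\|\xi\|\le1/(2K)$,
$$\mathbb Ef\le Gv_k(s)-C+\frac12\|p\|^2+\frac mK+(k-1)\eta. \tag{9}$$
Terms of $f$ that are even in $\xi$ do not contribute to $\mathbb E[f\xi_x]$. So (6) gives
$$\sigma^{-1}\mathbb E[f\xi_x]=\big(y_k(s)-Nx\big)-p=y_k(s)-y. \tag{10}$$

*Step 2: the slack pays for the distance between $y_k(s)$ and $y$.* Choose a unit vector $u\in\mathbb R^m$ with $u^\top(y_k(s)-y)=\|y_k(s)-y\|$. Then $Z=u^\top\xi_x$ is standard normal. We have $f\ge0$ and $Z/\kappa\le1+(Z-\kappa)_+$. Thus (7) and (10) give
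$$\gamma L\|y_k(s)-y\|=\kappa^{-1}\mathbb E[fZ]\le\mathbb Ef+\mathbb E\big[f\,(Z-\kappa)_+\big].$$
We bound the last term by the Cauchy–Schwarz inequality. With $\varphi$ the standard normal density,
$$\mathbb E(Z-\kappa)_+^2=\int_0^\infty z^2\varphi(\kappa+z)\,dz\le e^{-\kappa^2/2}.$$
Lemma A.2, together with $|C|\le MK\gamma$ and $K\eta\le MK\gamma+2m$, shows that
$$0\le f\le4MK\gamma+12m+\sigma^2\|\xi_x\|^2+b\|\xi\|.$$
Since $\mathbb E\|\xi_x\|^4\le4m^2$ and $\sigma\le1$,
$$(\mathbb Ef^2)^{1/2}\le4MK\gamma+15m\le m\sqrt K\,(15+4M/L).$$
By the definition of $\kappa$, this bound multiplied by $e^{-\kappa^2/4}$ equals $m/K$. Hence
$$\gamma L\|y_k(s)-y\|\le\mathbb Ef+\frac mK. \tag{11}$$

*Step 3: the update.* Use the Lipschitz property of $Q_k$ in the action, then (11), and then (9):
$$\begin{aligned}
v_{k+1}(s)&\ge Gv_k(s)+\gamma Q_k(s,\sin y)-\gamma L\|y_k(s)-y\|-\gamma\delta\\
&\ge Gv_k(s)-\mathbb Ef+\gamma Q_k(s,\sin y)-\frac mK-\gamma\delta\\
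&\ge C+\gamma Q_k(s,\sin y)-\frac12\|p\|^2-(k-1)\eta-\frac{2m}K-\gamma\delta .
\end{aligned}$$
This is (8). ∎

**Lemma A.4.** Let $d$ be a probability density on $S$, and put $\omega=\mathbb E\|d(\cdot-\sigma\xi/N)-d\|_{L^1}$. If $2MK^2\gamma\,\omega\le1$, then
$$\frac1K\int\Big[\max_{a\in A}\sum_{k=1}^KQ_k(s,a)-\sum_{k=1}^KQ_k(s,\pi_k(s))\Big]d(s)\,ds\le\frac{8\kappa mL}{\sqrt K}+2\delta .$$

*Proof.* Every $a\in A$ equals $\sin y$ for some $y$ with $\|y-Nx\|^2\le10m$. Lemma A.3 therefore gives
$$v_{K+1}(s)\ge\gamma\max_a\sum_kQ_k(s,a)-7m-K\gamma\delta .$$
On the other hand, summing the updates gives
$$v_{K+1}=\gamma\sum_k\hat V_k+\sum_k(Gv_k-v_k).$$
By a change of variables and Lemma A.2,
$$\Big|\int(Gv_k-v_k)\,d\,ds\Big|\le\|v_k\|_\infty\,\omega\le\frac1K.$$
Hence
$$\int v_{K+1}\,d\,ds\le\gamma\sum_k\int Q_k(s,\pi_k(s))\,d(s)\,ds+K\gamma\delta+1.$$
Combine the two bounds on $v_{K+1}$, use $7m+1\le8m$, and divide by $K\gamma=\sqrt K/(\kappa L)$. ∎

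**Proof of Theorem 4.2.** Fix a stationary policy $\pi^*$ and take $d=d^{\pi^*}$. This density is a mixture of transition densities. Assumption 2.2 thus gives $\omega\le\Lambda\sigma\sqrt n/N$, and by (3) and (7),
$$2MK^2\gamma\,\omega\le\frac{2MK\Lambda\sqrt n}{LN}\le1.$$
Without Assumption 2.2, continuity of translations in $L^1$ and dominated convergence give $\omega\to0$ as $N\to\infty$. The lemmas above use only $N\ge2K\sqrt nL_s/L$ from the condition on $N$ in (3). In both cases Lemma A.4 applies on every sample path.

The policy $\pi_k$ is $\mathcal F_k$-measurable. Lemma A.1(ii) and Assumption 4.1 give
$$\rho(\pi^*)-\rho(\pi_k)\le\mathbb E\Big[\mathbb E_{s\sim d,\,a\sim\pi^*(s)}\big[Q_k(s,a)-Q_k(s,\pi_k(s))\big]\,\Big|\,\mathcal F_k\Big]+2\beta .$$
Average over $k$, take expectations and apply Lemma A.4. If $Q_k=Q^{\pi_k}$, no expectation over the critics is needed. Under Assumption 2.2 the choice of $N$ does not depend on $\pi^*$, so we may take the supremum over $\pi^*$. ∎

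### A.3 Analysis of the Critics

**Proof of Theorem 4.4.** We apply the pathwise form of Theorem 4.2 with $Q_k=Q^{\pi_k}$ and $\delta=\epsilon/8$. Choose $K=\tilde O(\epsilon^{-2})$ so that the first term of (4) is at most $\epsilon/2$, and choose the least $N$ allowed by (3).

Suppose the critics before round $k$ were $\delta$-accurate up to constants. By Lemma A.2, $V^{\pi_k}$ has Lipschitz constant $O(K^{5/2})$. Partition the torus into $J=\epsilon^{-O(n)}$ equal cubes, small enough that $V^{\pi_k}$ varies by at most $\delta/3$ on each. Choose $H=O(\log(1/\epsilon))$ so that the bound in Lemma A.1(i) is at most $\delta/3$.

Run $\pi_k$ and treat the cubes in turn. For a given cube, wait until the trajectory is in it, and record the sum of the $H$ rewards starting there. Repeat this $B$ times, and let $\hat V_k$ on the cube be the mean of the records.

Given the past up to its starting state, each record has mean within $2\delta/3$ of $V^{\pi_k}(s)+H\rho(\pi_k)$, for every $s$ in the cube. Records are bounded by $H$. By Azuma's inequality, the error on the cube exceeds $\delta$ with probability at most $2\exp(-B\delta^2/(72H^2))$.

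With $B=\tilde O(\epsilon^{-2})$, induction on $k$ and a union bound show that all $K$ critics are $\delta$-accurate up to constants, with probability at least $1-\epsilon/8$. Gaps never exceed $2$. The expected gap is therefore at most $\epsilon/2+\epsilon/4+\epsilon/4$.

The lower bound on the density makes each expected waiting time $O(J)$. The expected length of the trajectory is $O(KJB(J+H))=\epsilon^{-O(n)}$. ∎

**Proof of the upper bound in Theorem 4.6.** We use the following inequality (Pinelis, 1994). If $X_1,\dots,X_B$ are independent centred vectors in a Hilbert space with $\|X_i\|\le c$, then
$$\Pr\Big(\Big\|\frac1B\sum_iX_i\Big\|>r\Big)\le2e^{-Br^2/(2c^2)}. \tag{12}$$
Set
$$H=1+t_{\rm mix}\lceil\log_2(64t_{\rm mix}/\epsilon)\rceil,\qquad M=2H,\qquad L=L_s=2HL_\phi/\sqrt\lambda .$$
Choose $K=\tilde O(m^2L^2\epsilon^{-2})$ so that the first term of (4) is at most $\epsilon/4$. Choose $B=\tilde O(H^2\lambda^{-2})$ so that
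$$p_0:=4e^{-B\lambda^2/(128H^2)}\le\min\Big\{\frac{\epsilon\lambda}{128H^2},\ \frac{\epsilon}{16KH}\Big\}.$$

*Step 1: independent data.* Suppose first that the transitions are independent draws from the steady state of $\mu$. Fix a round $k$, and define
$$\mathcal Tq=R+P[q(\cdot,\pi_k(\cdot))],\qquad q_j=\phi^\top w_j.$$
Write $\phi_i=\phi(s_i,a_i)$ and $\hat\Sigma=B^{-1}\sum_i\phi_i\phi_i^\top$. The function $\mathcal Tq_j$ lies in the span of the features. Whenever $\hat\Sigma$ is invertible, (5) therefore gives
$$q_{j+1}=\mathcal Tq_j+\phi^\top\zeta_j,\qquad\zeta_j=\hat\Sigma^{-1}\frac1B\sum_i\phi_i\nu_i,$$
where $\nu_i=q_j(s_i',\pi_k(s_i'))-P[q_j(\cdot,\pi_k(\cdot))](s_i,a_i)$.

Call the step *good* if $\hat\Sigma\succeq\lambda I/2$ and $\|\zeta_j\|\le1$. For the analysis, modify the algorithm by setting $q_{j+1}=\mathcal Tq_j$ at every step that is not good.

In the modified algorithm, $\|q_j\|_\infty\le2j$ by induction, so $|\nu_i|\le4H$. Apply (12) with $r=\lambda/2$ to the vectors $\phi_i\nu_i$, and to the matrices $\phi_i\phi_i^\top-\Sigma$ in the Frobenius norm. Given the past, each step is good with probability at least $1-p_0$.

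*Step 2: the modified critic is nearly unbiased.* The $\nu_i$ are centred given the past and all pairs $(s_i,a_i)$ in the batch. Hence $\zeta_j\mathbf 1\{\hat\Sigma\succeq\lambda I/2\}$ is conditionally centred. Its norm is at most $8H/\lambda$. It follows that $\zeta_j\mathbf 1\{\text{good}\}$ has conditional mean of norm at most $8Hp_0/\lambda$.

The operator $\mathcal T$ is affine and nonexpansive in the supremum norm, so
$$\big\|\mathbb E[q_H\mid\mathcal F_k]-\mathcal T^H0\big\|_\infty\le8H^2p_0/\lambda\le\epsilon/16 .$$
Moreover $\mathcal T^H0=R+P\sum_{j<H-1}P_{\pi_k}^jR^{\pi_k}$. By Lemma A.1(i), this is within $\epsilon/16$ of $Q^{\pi_k}+H\rho(\pi_k)$.

Finally, $\lambda\|w_H\|^2\le w_H^\top\Sigma w_H\le4H^2$, so $q_H$ is admissible with the constants above. Assumption 4.1 holds with $\beta=\epsilon/8$ and $\delta=0$. By Theorem 4.2, the modified algorithm has expected gap at most $\epsilon/2$.

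*Step 3: the actual algorithm.* The modification is used with probability at most $KHp_0\le\epsilon/16$.

On the behaviour trajectory, skip $t_{\rm mix}\lceil\log_2(16KHB/\epsilon)\rceil$ steps before each retained transition. By Assumption 2.1 and successive maximal couplings, the $KHB$ retained transitions agree with independent steady state draws except with probability $\epsilon/16$.

Gaps never exceed $2$, so the actual expected gap is at most $\epsilon/2+2(\epsilon/8)\le\epsilon$. The trajectory has length $\tilde O(KHB\,t_{\rm mix})$, which is the stated bound. ∎

### A.4 Lower Bounds

**Proof of Theorem 3.1.** Put $r=4\epsilon$ and divide $[0,1]^n$ into closed cubes of side $4nr$. Give each cube $C$ an independent uniform point $a_C\in A$. For $s\in C$ define
$$R(s,a)=\min\big\{\operatorname{dist}(s,\partial C),\ (r-\|a-a_C\|_\infty)_+\big\},$$
and let $R=0$ outside $[0,1]^n$. This function is $1$-Lipschitz in each argument.

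A fraction $(1-\frac1{2n})^n\ge\frac12$ of each cube is at distance at least $r$ from its boundary. Hence $\rho^*\ge r/2$. For $s\in C$, say that $(s,a)$ *hits* if $\|a-a_C\|_\infty\le r$. Rewards are at most $r$ and vanish without a hit. An expected gap of at most $r/4$ therefore requires the output policy to hit with probability at least $1/4$ at a uniform state.

Fix a cube $C$, an interior state $s$ of it, the other points $a_{C'}$, and the randomness of the method. Consider the reference run in which the reward on $C$ is replaced by zero. This run does not depend on $a_C$. The true run agrees with it until an inspected point over $C$ hits. In case (a), the actions at $s$ agree until a hit at $s$.

It now suffices to bound the probability of a hit in the reference run. Any fixed point hits with probability at most $r^m$. This gives $1/4\le Kr^m$ in case (a), and $1/4\le(q+1)r^m$ in case (c).

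In case (b), divide $C$ into $\lceil4n^{3/2}\ell\rceil^n$ equal subcubes. On each subcube, an $\ell$-Lipschitz policy stays within $r/2$ of its value at the centre. Its graph over that subcube therefore hits with probability at most $(3r/2)^m$. A union bound over subcubes and policies gives
$$\tfrac14\le K\lceil4n^{3/2}\ell\rceil^n(6\epsilon)^m. \qquad∎$$

**Proof of Theorem 4.3.** By the Gilbert–Varshamov bound, there are $J\ge e^{m/8}$ points $a_j\in\{-1,1\}^m$ at pairwise Hamming distance at least $m/4$. Their Euclidean distances are at least $\sqrt m$. The cones
$$h_j(a)=L\big(\sqrt m/2-\|a-a_j\|\big)_+$$
are therefore positive on disjoint sets.

Let $\Delta=\frac18\sqrt{m/K}$ and choose $j^*$ uniformly. The states are independent standard Gaussian vectors and the reward is $R=\Delta h_{j^*}$. Then $\rho^*=mL/(16\sqrt K)\le1$.

Each critic is $\sum_j\varepsilon_jh_j$, with fresh independent signs $\varepsilon_j$. The sign with index $j^*$ has mean $\Delta$, and the others have mean zero. These critics are admissible with constants $(L\sqrt m/2,0,L)$. Their mean is $R$, which equals $Q^\pi$ up to a constant.

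Given $j^*$, the relative entropy of all $K$ critics with respect to fair signs is at most $K\Delta^2=m/64$. By Fano's inequality, any guess of $j^*$ is correct with probability at most
$$\frac{m/64+\log2}{m/8}<\frac12 .$$
One possible guess draws a state, draws an action from the output policy, and names the cone that is positive at that action. So the output earns a nonzero reward with probability less than $1/2$. Since $R\le\rho^*$, its expected gap is at least $\rho^*/2$. ∎

**Proof of the lower bound in Theorem 4.6.** Take $n=m=1$ and $S=\mathbb T$, with normalized length as the reference measure. For $0<\Delta\le1/2$, consider two MDPs with
$$R(s,a)=\cos s,\qquad P_\pm(s'|s,a)=1\pm\Delta a\cos s'.$$
Both have $t_{\rm mix}=1$ and satisfy Assumption 2.2 with $\Lambda=1$. They satisfy Assumption 4.5 with $\phi=(1,a,\cos s)/\sqrt3$, $\mu(s)=\sin s$ and $\lambda=1/6$.

A policy with mean action $\pi(s)$ has stationary density $1+c_\pm\cos s$ and average reward $c_\pm/2$, where
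$$c_\pm=\pm\Delta\int\pi(s)(1+c_\pm\cos s)\,ds.$$
Thus $|c_\pm|\le\Delta$ and $c_++c_-\le2\Delta^2$. Both optimal values equal $\Delta/2$. The two gaps of any policy therefore sum to at least $\Delta-\Delta^2\ge\Delta/2$.

The relative entropy between the two transition laws is at most $4\Delta^2$ per step, whatever action is taken. After $T\le1/(8\Delta^2)$ steps, Pinsker's inequality bounds the total variation distance between the two trajectory laws by $1/2$. The two expected gaps then sum to at least $\Delta/4$, so one of them is at least $\Delta/8$. Taking $\Delta=16\epsilon$, for $\epsilon\le1/32$, proves the claim. ∎
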